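\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ul}{\underline}
\newcommand{\wt}{\widetilde}

\title{The discrete Legendre transform in $\bO(N\log N+\sqrt N\log(1/\eps))$\\
exact arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $N$-point discrete Legendre transform and its inverse are computed to a
tolerance $\eps$ in $\bO(N\log N+\sqrt N\log(1/\eps))$ operations of exact
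arithmetic, all precomputation included. This compares with
$\bO(N\log N+N\log(1/\eps))$ for multipole and non-uniform FFT methods and
$\bO(N\log^2N)$ for exact polynomial evaluation. For every
$\eps\ge N^{-\sqrt N}$ the cost is of the same order as that of one fast Fourier
transform. The algorithm reduces evaluation at the Legendre nodes to many power
series compositions with a common inner series, and performs these together by
Taylor shifts in an auxiliary variable. It uses very large constants, and no claim
is made about floating-point stability or bit complexity.

\medskip\noindent
\emph{Keywords:} discrete Legendre transform; Gauss--Legendre nodes; power series
composition; fast Fourier transform.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P_n$ be the Legendre polynomial of degree $n$, and let $x_0>\cdots>x_{N-1}$
and $w_0,\ldots,w_{N-1}$ be the $N$-point Gauss--Legendre nodes and weights. The
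discrete Legendre transform (DLT) maps real coefficients $c_0,\ldots,c_{N-1}$ to
the values
\begin{equation}\label{eq:dlt}
 f_k=\sum_{n=0}^{N-1}c_nP_n(x_k),\qquad 0\le k\le N-1,
\end{equation}
and its inverse (IDLT) is
\begin{equation}\label{eq:idlt}
 c_n=(n+\tfrac12)\sum_{k=0}^{N-1}w_kf_kP_n(x_k),\qquad 0\le n\le N-1.
\end{equation}
This paper asks how accurately these sums can be computed before they cost more
than a fast Fourier transform (FFT).

\citet{HT} compute both transforms to a fixed tolerance in
$\bO(N(\log N)^2/\log\log N)$ operations, with essentially no precomputation. They
convert to Chebyshev coefficients and then evaluate a non-uniform discrete cosine
transform (NDCT) by a Taylor expansion about an equally-spaced grid. Each Taylor
term takes one FFT, so the cost grows as the tolerance $\eps$ shrinks. We keep
their two stages and their grid, but sum all the terms at once.

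Throughout we work in exact arithmetic. One \emph{operation} is a complex addition,
subtraction, multiplication or division, taking a real part, a comparison of real
numbers, an index operation on words of logarithmic length, or a request for a root
of unity of order $N^{\bO(1)}$. We write
\[
 \M(n)=n(\log 2n)^\beta,
\]
where $0<\beta\le1$ is any exponent for which a discrete Fourier transform (DFT) of
arbitrary length $n$ takes $\bO(\M(n))$ operations. The FFT gives $\beta=1$
\citep{Bluestein}. The preprint \citet[Corollary~1.2]{OpenAI} gives
$\beta=1-10^{-13}$ in this model.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $0<\eps\le\frac12$. In exact arithmetic, deterministic algorithms
compute
\begin{itemize}\itemsep0pt
\item[(a)] from $\ul c$, a vector $\ul{\wt f}$ with
 $\|\ul{\wt f}-\ul f\|_\infty\le\eps\|\ul c\|_1$, where $\ul f$ is given
 by~\eqref{eq:dlt};
\item[(b)] from $\ul f$, a vector $\ul{\wt c}$ with
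 $\|\ul{\wt c}-\ul c\|_\infty\le\eps\|\ul f\|_1$, where $\ul c$ is given
 by~\eqref{eq:idlt};
\item[(c)] all the $x_k$ and $w_k$, each with absolute error at most $\eps$;
\end{itemize}
in
\begin{equation}\label{eq:cost}
 \bO\!\left(\Bigl(1+\frac{\log(1/\eps)}{\sqrt N\log N}\Bigr)\M(N)\right)
\end{equation}
operations. All precomputation is included, and the implied constant is independent
of $N$ and $\eps$.
\end{theorem}

With the ordinary FFT, \eqref{eq:cost} is $\bO(N\log N+\sqrt N\log(1/\eps))$. For
$\eps\ge N^{-\sqrt N}$ it is $\bO(\M(N))$, that is, $\bO(N\log N)$ with the FFT and
$\bO(N(\log N)^{1-10^{-13}})$ with the algorithm of \citet{OpenAI}. Only this last
bound depends on that preprint.

Table~\ref{tab:prior} places the result among existing approaches. The multipole
conversion of \citet{AR}, refined by \citet{Mortensen}, can be combined with the
non-uniform FFT of \citet{DR} to give $\bO(N\log N+N\log(1/\eps))$ operations.
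Other approximate methods use Toeplitz and Hankel structure \citep{TWO} or phase
functions \citep{BY}. In exact arithmetic the change of basis takes only
$\bO(\M(N))$ operations \citep{BSS}, but evaluation at the nodes then takes
$\bO(\M(N)\log N)$ \citep{BM}; precomputation can save a factor $\log\log N$ in
such remainder trees \citep{vdH}. \citet{Moroz}, whose aim is bit complexity,
replaces a polynomial by local pieces of degree about $\log(1/\eps)$ and applies
fast evaluation to each. With the FFT this last step alone takes on the order of
$N(\log\log(1/\eps))^2$ operations. When $\eps=\exp(-N^{\gamma})$, with
$\gamma>0$ fixed, we know of no earlier bound below order $N\log^2N/\log\log N$
with the FFT. Theorem~\ref{thm:main} gives $\bO(N\log N)$ for all
$\gamma\le\frac12$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}\hline
Method & Operations & At $\eps=e^{-\sqrt N}$\\\hline
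\citet{HT} & $\bO(N(\log N)^2/\log\log N)$, $\eps$ fixed & ---\\
Multipole and non-uniform FFT & $\bO(N\log N+N\log(1/\eps))$ & $\bO(N^{3/2})$\\
Exact conversion and evaluation & $\bO(N\log^2N)$ & $\bO(N\log^2N)$\\
Theorem~\ref{thm:main} & $\bO(N\log N+\sqrt N\log(1/\eps))$ & $\bO(N\log N)$\\\hline
\end{tabular}
\caption{Operation counts for the DLT with the ordinary FFT. The second and third
rows assume that the nodes and any tables are already available.}
\label{tab:prior}
\end{table}

The gain is therefore in the dependence on $\eps$. At a fixed tolerance
$\bO(N\log N)$ was already known, and once $\log(1/\eps)\ge\sqrt N\log^2N$ exact
evaluation at known nodes is at least as fast as~\eqref{eq:cost}. Unlike the method
of Hale and Townsend, ours is not designed for floating-point arithmetic (see
Remark~\ref{rem:stability}), and we report no numerical experiments.

Section~\ref{sec:ndct} develops the NDCT, Section~\ref{sec:dlt} treats the DLT, and
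Section~\ref{sec:idlt} treats the IDLT and the quadrature rule. Vectors are
underlined, and $D_{\ul v}$ is the diagonal matrix with diagonal $\ul v$. The
$N\times N$ matrices $\mathbf P$ and $\mathbf T$ have $(k,n)$ entries $P_n(x_k)$
and $T_n(x_k)$, where $T_n$ is the Chebyshev polynomial. The norm $\|B\|_1$ of a
polynomial is the sum of the moduli of its monomial coefficients. We use the
following standard algorithms.
\begin{itemize}\itemsep0pt
\item[(A1)] The product, reciprocal, logarithm, exponential and powers of series
 modulo $t^n$ take $\bO(\M(n))$ operations \citep{Brent}. Composition and reversion
 take $\bO(n^{3/2}\log^2n)$ \citep{BK}. A product of bivariate polynomials with
 degrees below $n_1$ and $n_2$ takes $\bO(\M(n_1n_2))$ by Kronecker substitution.
\item[(A2)] For $\deg B<n$ and $ad\ne bc$, the polynomial
 $(ct+d)^{n-1}B((at+b)/(ct+d))$ can be computed in $\bO(\M(n))$ operations
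 \citep{ASU,Pan}.
\item[(A3)] A polynomial of degree below $n$ can be converted between the Legendre,
 Chebyshev and monomial bases in $\bO(\M(n))$ operations \citep{Pan,BSS}.
\item[(A4)] A polynomial of degree below $n$ can be evaluated at $n$ given points
 in $\bO(\M(n)\log n)$ operations \citep{BM}.
\end{itemize}
In (A2)--(A4) the input passes only through \emph{linear stages}: diagonal
scalings, rearrangements and sums of arrays, and products with polynomials that do
not depend on the input. We also count a DFT as a linear stage. The transpose of a
linear stage is another one, of the same order of cost \citep{BLS}.

\section{A non-uniform discrete cosine transform at high accuracy}\label{sec:ndct}

Write $x_k=\cos\theta_k$ with $0<\theta_k<\pi$. The NDCT is the map
$\ul c\mapsto\mathbf T\ul c$, whose entries are the real parts of $E(\theta_k)$,
where
\[
 E(\theta)=\sum_{n=0}^{N-1}c_ne^{\ii n\theta}.
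\]
We aim for an error of $\bO(N^{-s})\|\ul c\|_1$, where $s\ge1$ is an integer.

The plan is as follows. In the variable $t=\cot\theta$, almost all the Legendre
nodes are, to this accuracy, the images of the points of an equally-spaced
$\theta$-grid under one analytic map $\varphi$ (Section~\ref{sec:nodes}). We cut
$\ul c$ into about $N/s$ blocks, each of which becomes a polynomial in $t$ of
degree $\bO(s)$. After every block has been composed with $\varphi$, a DFT gives
the values (Section~\ref{sec:interior}). The few remaining nodes are treated
directly (Section~\ref{sec:ends}). Composing the blocks one at a time, even by the
algorithm of \citet{KL}, would lose a factor $\log s$. We begin by showing how to
avoid this loss.

\subsection{Computing many compositions via Taylor shifts}\label{sec:batch}

The first lemma deals with an inner series that agrees with the identity to order
$d$. The polynomials to be composed are stored as the coefficients of an auxiliary
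variable $y$.

\begin{lemma}\label{lem:shear}
Let $2\le d\le q$, $K=\lceil q/d\rceil$ and $\eta>0$. Let $\chi(t)=t+a(t)$ be a
real polynomial of degree below $q$ with $t^d\mid a$, whose compositional inverse
is known modulo $t^{2q}$. Given polynomials $B_0,\ldots,B_{K-1}$ of degree below
$q$, one can compute, by linear stages and in $\bO(\M(qK))$ operations, polynomials
$\wt B_j$ of degree below $q$ with
\[
 \|\wt B_j-(B_j\circ\chi\bmod t^q)\|_1\le\eta\sum_{l}\|B_l\|_1,\qquad 0\le j<K.
\]
\end{lemma}

\begin{proof}
Write the inverse series as $\chi^{-1}(t)=t-b(t)$, so that $t^d\mid b$. On
$\mathbb C[[t,y]]$ consider the substitutions
\[
 S_1F=F(t,y-b(t)),\qquad S_2F=F(t+y,y),\qquad S_3F=F(t,y+a(t)).
\]
Applying $S_1$, then $S_2$, then $S_3$ gives
\begin{equation}\label{eq:shears}
 SF=F\bigl(\chi(t)+y,\ y+a(t)-b(\chi(t)+y)\bigr)
   =F\bigl(\chi(t)+y,\ \chi^{-1}(\chi(t)+y)-t\bigr).
\end{equation}
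The second argument on the right is $y/\chi'(t)+\bO(y^2)$. Let $[y^j]$ denote the
coefficient of $y^j$, and for $0\le j,l<K$ define
\[
 L_{jl}B=(\chi')^j\,[y^j]\,S\bigl(B(t)y^l\bigr)\bmod t^q .
\]
By~\eqref{eq:shears},
\begin{equation}\label{eq:triangular}
 L_{jl}=0\quad(l>j),\qquad L_{jj}B=B\circ\chi\bmod t^q .
\end{equation}

Give $t^ny^j$ the weight $n+dj$. None of the three substitutions lowers weights, so
we may discard all monomials of weight at least $2q$ after each one. The monomials
with $n<q$ and $j<K$ survive, because $d(K-1)<q$. Every surviving monomial has
$n<2q$ and $j<2K$.

Each substitution is a Taylor shift, and so is a convolution between two diagonal
scalings. Indeed, if $F=\sum_jF_j(t)y^j=\sum_{n,j}F_{n,j}t^ny^j$, then
\[
 j!\,[y^j]F(t,y+g(t))=\sum_{l\ge0}(j+l)!\,F_{j+l}(t)\frac{g(t)^l}{l!},\qquad
 n!\,[t^ny^j]F(t+y,y)=\sum_{l=0}^{j}(n+l)!\,F_{n+l,j-l}\frac1{l!}.
\]
Only $l<2K$ occurs, and the powers $g^l\bmod t^{2q}$ take $\bO(K\M(q))$ operations.
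By (A1), the truncated map $S$ can be applied in $\bO(\M(qK))$ operations.

Let $\hat b=b\bmod t^{2q}$. In the norm $\|\cdot\|_1$, the truncated maps $S_1$,
$S_2$ and $S_3$ have norms at most $(1+\|\hat b\|_1)^{2K}$, $4^q$ and
$(1+\|a\|_1)^{2K}$. Since $\|\chi'\|_1\ge1$, every $L_{jl}$ has norm at most
\[
 \Gamma=4^q\bigl((1+\|a\|_1)(1+\|\hat b\|_1)\|\chi'\|_1\bigr)^{2K}.
\]
Compute $\Lambda=\max(1,\Gamma/\eta)$, apply $S$ once to
$F=\sum_l\Lambda^lB_l(t)y^l$, and return
\[
 \wt B_j=\Lambda^{-j}(\chi')^j[y^j]SF\bmod t^q .
\]
The final products take $\bO(K\M(q))$ operations. By~\eqref{eq:triangular},
\[
 \wt B_j=(B_j\circ\chi\bmod t^q)+\sum_{l<j}\Lambda^{l-j}L_{jl}B_l,
\]
and the last sum has norm at most
$\Lambda^{-1}\Gamma\sum_l\|B_l\|_1\le\eta\sum_l\|B_l\|_1$.
\end{proof}

A general inner series can be reduced to this case by removing its first few terms
with elementary maps.

\begin{proposition}\label{prop:batch}
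Let $q\ge4$, $J\ge1$ and $\eta>0$. Let $\varphi$ be a real power series, known
modulo $t^q$, with $\varphi(0)=0$ and $\varphi'(0)\ne0$. Given $J$ polynomials
$B_j$ of degree below $q$, all the polynomials $B_j\circ\varphi\bmod t^q$ can be
computed by linear stages, each with $\|\cdot\|_1$-error at most
$\eta\sum_l\|B_l\|_1$, in
\[
 \bO\bigl((1+\sqrt{q/J}\,)\M(qJ)+q^{3/2}\log^2q\bigr)
\]
operations. The count does not depend on $\eta$.
\end{proposition}

\begin{proof}
Put $d=2+\lfloor\sqrt{q/J}\rfloor\le q$. We first factor
\begin{equation}\label{eq:factor}
 \varphi=e_0\circ e_1\circ\cdots\circ e_{d-2}\circ\chi,\qquad
 e_0(t)=\varphi'(0)t,\quad e_l(t)=t(1-\lambda_lt^l)^{-1/l}\ \ (l\ge1),
\end{equation}
with real $\lambda_l$ and $\chi=t+\bO(t^d)$. Start from
$\chi_1=\varphi/\varphi'(0)$. If $\chi_l=t+\gamma t^{l+1}+\bO(t^{l+2})$, take
$\lambda_l=l\gamma$. Then
\[
 \chi_{l+1}=e_l^{-1}\circ\chi_l=\chi_l(1+\lambda_l\chi_l^l)^{-1/l}=t+\bO(t^{l+2}).
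\]
We end with $\chi=\chi_{d-1}$, which we truncate modulo $t^q$. By (A1) this takes
$\bO(d\M(q))$ operations, and reverting the truncated $\chi$ modulo $t^{2q}$ takes
$\bO(q^{3/2}\log^2q)$.

Composition with $e_0$ is a scaling. For $l\ge1$, set $g_1=\cdots=g_l=1$ and
$g_{n+l}=(n/l)g_n$. The binomial theorem gives
\[
 e_l(t)^n=\sum_{j\ge0}\frac{g_{n+lj}}{g_n}\,\frac{\lambda_l^j}{j!}\,t^{n+lj},
 \qquad n\ge1.
\]
Thus composition with $e_l$ fixes the constant term and acts on the other terms by
a scaling, one polynomial product and another scaling. Composing all the $B_j$
exactly with $e_0,\ldots,e_{d-2}$, in that order and modulo $t^q$, therefore takes
$\bO(dJ\M(q))=\bO(d\M(qJ))$ operations. These steps increase norms by at most the
computable factor $\Gamma'=\prod_l\max(1,\|e_l\bmod t^q\|_1)^q$.

It remains to compose with $\chi$. Apply Lemma~\ref{lem:shear}, with tolerance
$\eta/\Gamma'$, to groups of $K=\lceil q/d\rceil$ polynomials, filling the last
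group with zeros. The cost is $\bO(\lceil J/K\rceil\M(qK))$. If $J\ge K$, this is
$\bO(\M(qJ))$. If $J<K$, we use $d^2\ge q/J$ to get $K\le2q/d\le2dJ$, so the cost
is $\bO(\M(2dqJ))=\bO(d\M(qJ))$, because $d\le q$.
\end{proof}

In particular, when $J\ge q$ each composition costs a bounded number of polynomial
products on average, up to the difference between $\M(q^2)/q$ and $\M(q)$, which is
a constant factor. (For $J\ge q$ the proof gives the total $\bO(J\M(q))$, since
$K\le q$.)

\begin{remark}
Several ingredients above are classical. The Taylor shift was written as a
convolution by \citet{ASU}, and \citet{BK} also treat the low- and high-order parts
of an inner series separately. The maps $e_l$ belong to the class with fast
composition studied by \citet{BSS}, whose bounds are for a fixed $l$. The identity
\eqref{eq:shears} is modelled on the compute-and-erase construction of reversible
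computing \citep{Bennett}. Suppressing unwanted terms with an extreme parameter
goes back to the approximate algorithms of \citet{Bini}, and has recently been
applied to modular composition (arXiv:2511.05035). We have not found
Lemma~\ref{lem:shear} or Proposition~\ref{prop:batch} in the literature.
\end{remark}

\subsection{Legendre nodes as an analytic perturbation of an equally-spaced grid}
\label{sec:nodes}

Let $\nu=N+\frac12$. We use the grid $\theta_k^*=(k+\frac34)\pi/\nu$, which is one
of the two considered by \citet{HT}, and put $t_k^*=\cot\theta_k^*$. Bruns'
inequality \citep[\S6.21]{Szego} states that
\begin{equation}\label{eq:bruns}
 |\theta_k-\theta_k^*|<\frac{\pi}{4\nu},\qquad 0\le k\le N-1.
\end{equation}
Until Section~\ref{sec:total} we assume that $N\ge N_0$, where $N_0$ is a
sufficiently large absolute constant, and that $1\le s\le N^{3/5}$. Set
\[
 m=4s,\qquad q=6m,\qquad R=N^{1/4},\qquad r=N^{1/8}.
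\]
We call the index $k$ \emph{interior} if $|t_k^*|\le r$. Define
\[
 \kappa(t,u)=\frac{t-\tan u}{1+t\tan u},\qquad\text{so that}\qquad
 \cot(\theta+u)=\kappa(\cot\theta,u).
\]

Asymptotic expansions of $\theta_k-\theta_k^*$ in terms of $\cot\theta_k^*$ are well
known; see \citet{Bogaert}. We need a version that is uniform in the order and
valid on a large complex disc.

\begin{lemma}\label{lem:nodes}
There is a function $\delta$, analytic for $|t|<R$ and real for real $t$, such that
$\delta$ and $\varphi(t)=\kappa(t,\delta(t))$ have the following properties.
\begin{itemize}\itemsep0pt
\item[(i)] For $|t|<R$ we have $|\delta(t)|=\bO(R/N^2)$ and $|\varphi(t)|\le R+1$.
 Also $\delta(0)=\varphi(0)=0$ and $\varphi'(0)\ne0$.
\item[(ii)] For interior $k$ we have
 $|\theta_k-\theta_k^*-\delta(t_k^*)|=\bO(N^{-s-1})$.
\item[(iii)] The series of $\delta$ and $\varphi$ modulo $t^q$ can be computed in
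 $\bO(N^{9/10}\log^2N)$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
 h_l=\prod_{j=1}^l\frac{(j-\frac12)^2}{j(N+j+\frac12)}\le\frac{l!}{N^l},\qquad
 A(t)=\sum_{l=0}^{m-1}h_l\Bigl(\frac{1-\ii t}{2}\Bigr)^l .
\]
Stieltjes' expansion with its remainder bound \citep[Theorem~8.21.5]{Szego}, in the
complex form of \citet[equations (17)--(22)]{JM}, says that for $0<\theta<\pi$,
\begin{equation}\label{eq:stieltjes}
 C_N(\sin\theta)^{1/2}P_N(\cos\theta)
 =\operatorname{Re}\bigl(e^{\ii(\nu\theta-\pi/4)}A(\cot\theta)\bigr)+\rho(\theta),
 \qquad|\rho(\theta)|\le\frac{2h_m}{(2\sin\theta)^m},
\end{equation}
where $C_N>0$ depends only on $N$.

For $|t|\le4R$ we have $|1-\ii t|/2\le3R$. Also $h_l\le m^{l-1}N^{-l}$ for
$1\le l\le m$, and $3Rm/N\le12N^{-3/20}\le\frac12$. Hence $|A(t)-1|\le6R/N$ on this
disc, and
\[
 \alpha(t)=\frac1{2\ii}\log\frac{A(t)}{A(-t)}
\]
is analytic there with $\alpha(0)=0$ and $|\alpha|=\bO(R/N)$. Cauchy's estimate
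gives $|\alpha'|=\bO(1/N)$ for $|t|\le2R$. For real $t$ we have
$A(-t)=\overline{A(t)}$, so $\alpha(t)=\arg A(t)$.

Now let $|t|<R$ and $|u|\le1/N$. Then
\[
 |\kappa(t,u)-t|=\frac{|1+t^2|\,|\tan u|}{|1+t\tan u|}=\bO(R^2/N),\qquad
 |\partial_u\kappa|=|1+\kappa^2|=\bO(R^2),
\]
and in particular $|\kappa(t,u)|\le R+1$. The map
$\Phi_t(u)=-\alpha(\kappa(t,u))/\nu$ therefore satisfies
\[
 |\Phi_t(u)|=\bO(R/N^2),\qquad|\Phi_t'(u)|=\bO(R^2/N^2).
\]
So $\Phi_t$ maps the disc $|u|\le1/N$ into itself with Lipschitz constant at most
$\frac12$. Let $\delta(t)$ be its fixed point. As the uniform limit of the iterates
started at $u=0$, it is analytic in $t$, real for real $t$, and zero at $t=0$. The
bounds in (i) follow.

Since $\kappa(\kappa(t,u),-u)=t$ and $\delta=-(\alpha\circ\varphi)/\nu$, the series
\[
 \psi(t)=\kappa(t,\alpha(t)/\nu)
\]
satisfies $\psi\circ\varphi=t$. This shows that $\varphi'(0)\ne0$. It also proves
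(iii): by (A1) and (A2), the series $A$, $\alpha$ and $\psi$ take $\bO(\M(q))$
operations, after which one reversion gives $\varphi$ and one composition gives
$\delta$. Here $q=\bO(N^{3/5})$.

For (ii), let $k$ be interior and put $u_k=\theta_k-\theta_k^*$.
By~\eqref{eq:bruns}, $|u_k|<1/N$. Since $\sin\theta_k^*\ge1/(2r)$, we have
$2\sin\theta_k\ge1/(2r)$, and so
\[
 |\rho(\theta_k)|\le2(2rm/N)^m\le2\bigl(8N^{-11/40}\bigr)^{4s}\le2N^{-s}.
\]
Put
\[
 v=\nu u_k+\alpha(\cot\theta_k)=\nu\bigl(u_k-\Phi_{t_k^*}(u_k)\bigr).
\]
Because $\nu\theta_k^*-\pi/4=(k+\frac12)\pi$, equation~\eqref{eq:stieltjes} at
$\theta=\theta_k$ gives $|A(\cot\theta_k)|\,|\sin v|=|\rho(\theta_k)|$. Moreover
$|A(\cot\theta_k)|\ge\frac12$ and $|v|\le\pi/4+\bO(R/N)\le\pi/2$. Thus
$|v|\le2\pi N^{-s}$. The contraction property now yields
$|u_k-\delta(t_k^*)|\le2|v|/\nu=\bO(N^{-s-1})$.
\end{proof}

\subsection{Computing the sums at the interior nodes}\label{sec:interior}

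\begin{lemma}\label{lem:interior}
The values $E(\theta_k)$ at all interior $k$ can be computed by linear stages, with
error $\bO(N^{-s})\|\ul c\|_1$, in $\bO((1+s/\sqrt N)\M(N))$ operations.
\end{lemma}

\begin{proof}
Since $|E'|\le N\|\ul c\|_1$ on the real line, Lemma~\ref{lem:nodes}(ii) allows us
to replace $\theta_k$ by $\theta_k^*+\delta(t_k^*)$.

\emph{Splitting into blocks.} Set $c_n=0$ for $n\ge N$, and let $\mathcal I$
consist of the integers $2mj$ and $2mj+1$ with $0\le j<\lceil N/(2m)\rceil$. Its
size $J$ satisfies $N/m\le J\le N/m+2$, and its elements are at most $N$. Each
$n<N$ equals $p+2l$ for exactly one $p\in\mathcal I$ and $0\le l<m$. Define
\[
 B_p(t)=\sum_{l=0}^{m-1}c_{p+2l}(t+\ii)^l(t-\ii)^{m-1-l},\qquad
 \gamma_p=\sum_{l=0}^{m-1}|c_{p+2l}|.
\]
Then $\sum_p\gamma_p=\|\ul c\|_1$ and $\|B_p\|_1\le2^m\gamma_p$. If $t=\cot\theta$,
then $t\pm\ii=e^{\pm\ii\theta}/\sin\theta$, and hence
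\[
 E(\theta)=(t-\ii)^{1-m}\sum_{p\in\mathcal I}e^{\ii p\theta}B_p(t).
\]
Replacing $\theta$ by $\theta+\delta(t)$ replaces $t$ by $\varphi(t)$, and
$(t-\ii)/(\varphi(t)-\ii)=e^{\ii\delta}(\cos\delta+t\sin\delta)$. Thus, for real
$t=\cot\theta$ with $|t|\le r$,
\begin{equation}\label{eq:blocks}
 E(\theta+\delta(t))=(t-\ii)^{1-m}\sum_{p\in\mathcal I}e^{\ii p\theta}\,
 W_p(t)\,B_p(\varphi(t)),\qquad
 W_p=e^{\ii(p+m-1)\delta}(\cos\delta+t\sin\delta)^{m-1}.
\end{equation}
The factor in front of the sum has modulus at most $1$.

\emph{Truncation.} For $|t|<R$, Lemma~\ref{lem:nodes}(i) gives
$(p+m)|\delta|=\bO(R/N)$ and $m|\cos\delta+t\sin\delta-1|=\bO(mR^2/N^2)$. Both
tend to zero, so $|W_p|\le2$. On the same disc,
$|B_p(\varphi(t))|\le(R+2)^m\gamma_p\le N^{m/2}\gamma_p$. Let
\[
 G_p=W_p\cdot(B_p\circ\varphi)\bmod t^q .
\]
By Cauchy's estimates, for $|t|\le r$,
\[
 |W_p(t)B_p(\varphi(t))-G_p(t)|\le2N^{m/2}\gamma_p\sum_{n\ge q}(r/R)^n
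 \le4N^{m/2-q/8}\gamma_p=4N^{-s}\gamma_p .
\]
So using $G_p$ in~\eqref{eq:blocks} introduces an error of at most
$4N^{-s}\|\ul c\|_1$.

\emph{Composition.} Compute the $B_p$ by (A2) and the series $W_p\bmod t^q$ by
(A1). Apply Proposition~\ref{prop:batch} to the $B_p$ with $\eta=N^{-2q}$, and
multiply the results by $W_p$ modulo $t^q$. Call the outcome $\wt G_p$. Cauchy's
estimates give $\|W_p\bmod t^q\|_1\le4$, so for $|t|\le r$,
\[
 \sum_{p\in\mathcal I}|\wt G_p(t)-G_p(t)|\le J\cdot4r^q\cdot\eta\,2^m\|\ul c\|_1
 =\bO(N^{-s})\|\ul c\|_1 .
\]
Since $qJ=\bO(N)$, $q/J\le6m^2/N$ and $q=\bO(N^{3/5})$,
Proposition~\ref{prop:batch} takes $\bO((1+s/\sqrt N)\M(N))$ operations. The other
steps take $\bO(J\M(q))=\bO(\M(N))$.

\emph{Evaluation on the grid.} With $z=e^{\ii\theta}$ we have
$t=\ii(z^2+1)/(z^2-1)$ and $t-\ii=2\ii/(z^2-1)$. Use (A2) to form
\[
 H_p(u)=(u-1)^{q-1}\wt G_p\Bigl(\ii\,\frac{u+1}{u-1}\Bigr),\qquad
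 H(z)=\sum_{p\in\mathcal I}z^pH_p(z^2),
\]
in $\bO(J\M(q))$ operations. Then, exactly,
\begin{equation}\label{eq:final}
 (t-\ii)^{1-m}\sum_{p\in\mathcal I}e^{\ii p\theta}\wt G_p(t)
 =\frac{(2\ii)^{1-m}H(z)}{(z^2-1)^{q-m}} .
\end{equation}
We need~\eqref{eq:final} at $z=e^{\ii\theta_k^*}=\omega^{4k+3}$, where
$\omega=e^{2\pi\ii/(8N+4)}$. The denominator does not vanish there, because
$0<\theta_k^*<\pi$. The numerator and denominator have degree at most
$N+2q\le2N$, and $\omega^4=e^{2\pi\ii/(2N+1)}$. Each is therefore evaluated at all
these points by scaling its $n$th coefficient by $\omega^{3n}$ and taking one DFT
of length $2N+1$. The denominator does not depend on $\ul c$, so the division is a
diagonal scaling.
\end{proof}

\subsection{A direct approach near the endpoints}\label{sec:ends}

If $k$ is not interior, then $\theta_k^*$ lies within $1/r$ of $0$ or $\pi$. There
are $\bO(N^{7/8})$ such indices, few enough to be treated by (A4). The local
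polynomial approximation that we use is of the kind employed by \citet{Moroz}, and
Newton's method has been combined with fast evaluation for these nodes by
\citet{JM}. By~\eqref{eq:bruns}, $x_k$ is the only zero of $P_N$ in
\[
 I_k=\bigl[\cos((k+1)\pi/\nu),\ \cos((k+\tfrac12)\pi/\nu)\bigr].
\]

\begin{lemma}\label{lem:newton}
Let $N\ge N_0$ and $0<\tau\le N^{-10}$. Suppose that $P_N$ and $P_N'$ can be
evaluated with error at most $\tau$ at all points within $N^{-5}$ of $I_k$. Then
$x_k$ can be found with error at most $8\tau$ in $\bO(\log N+\log\log(1/\tau))$
steps, each using one such pair of values and $\bO(1)$ further operations.
\end{lemma}

\begin{proof}
The intervals $I_j$ are at distance at least $1/(2\nu^2)$ from each other and from
$\pm1$. On $[-1,1]$ we have $|P_N''|\le N^4$. The formula
\begin{equation}\label{eq:weights}
 \frac2{w_j}=(1-x_j^2)P_N'(x_j)^2,
\end{equation}
together with $0<w_j\le2$, shows that $|P_N'(x_j)|\ge1$. Hence
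$|P_N|\ge N^{-6}/2$ at distance exactly $N^{-6}$ from any zero. Because all zeros
of $P_N$ are real, they are the only local minima of $|P_N|$. It follows that
$|P_N(x)|\ge N^{-6}/2>\tau$ whenever $x\in I_k$ and $|x-x_k|\ge N^{-6}$. At such a
point the computed sign of $P_N$ is correct, and it tells us on which side $x_k$
lies.

Bisect $I_k$ using the computed signs. The current interval always stays within
$N^{-6}$ of $x_k$: either the midpoint is that close to $x_k$, in which case both
halves are, or the correct half is chosen. After $\bO(\log N)$ steps we have a
point whose error $e$ satisfies $|e|\le2N^{-6}$.

At any such point the computed derivative has modulus at least
$1-2N^{-2}-\tau\ge\frac12$. A Newton step with the computed values therefore leaves
an error of at most
\[
 2\bigl(\tfrac12N^4e^2+\tau|e|+\tau\bigr)\le N^4e^2+4\tau\le\max(2N^4e^2,8\tau),
\]
which is again at most $2N^{-6}$. Initially $2N^4|e|\le\frac12$, so after $j$
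Newton steps $2N^4|e|\le\max(2^{-2^j},16N^4\tau)$. It suffices to take
$j\ge\log_2\log_2(1/\tau)$.
\end{proof}

We shall use the classical formula \citep[\S4.9]{Szego}
\begin{equation}\label{eq:positive}
 P_n(\cos\theta)=4^{-n}\sum_{j=0}^n\binom{2j}{j}\binom{2n-2j}{n-j}\cos((n-2j)\theta).
\end{equation}
It shows that the Chebyshev coefficients of $P_n$ are nonnegative, with sum
$P_n(1)=1$. Since $P_N'=\sum_n(2n+1)P_n$, summed over $n=N-1,N-3,\ldots$, both the
Legendre and the Chebyshev coefficients of $P_N'$ are nonnegative, with sum
$P_N'(1)\le N^2$.

\begin{lemma}\label{lem:ends}
The entries of $\mathbf T\ul c$ at all indices that are not interior can be
computed by linear stages, with error $\bO(N^{-s})\|\ul c\|_1$, in $\bO(\M(N))$
operations.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat the nodes near $x=1$. For these, all points
within $N^{-5}$ of $I_k$ lie in $X=[\cos(3/r),1]$. For $n\le N$,
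\[
 0\le\frac{T_n^{(j)}(1)}{j!}=\frac1{j!}\prod_{l=0}^{j-1}\frac{n^2-l^2}{2l+1}
 \le\frac{(2N^2)^j}{(2j)!},
\]
and $2(1-x)\le9/r^2$ on $X$. Let $Q=\lceil9N^{7/8}\rceil\ge3eN/r$. For $j\ge Q$,
the $j$th term in the Taylor series of $T_n$ about $1$ is bounded on $X$ by
\[
 \frac{(3N/r)^{2j}}{(2j)!}\le\Bigl(\frac{3eN}{2jr}\Bigr)^{2j}\le4^{-j}.
\]
Consequently any $g=\sum_{n\le N}g_nT_n$ differs on $X$ from its Taylor polynomial
of degree below $Q$ by at most $2\cdot4^{-Q}\sum_n|g_n|$. That polynomial is found
in $\bO(\M(N))$ operations by (A3) and (A2).

Put $\tau=N^{-s-10}$. Since $s\le N^{3/5}$, we have $2N^24^{-Q}\le\tau$. The Taylor
polynomials of $P_N$ and $P_N'$ thus meet the hypothesis of Lemma~\ref{lem:newton}.
We run that lemma at all $\bO(Q)$ nodes simultaneously, using (A4) at each of its
$\bO(\log N)$ steps. This gives points $\wt x_k\in X$ with
$|\wt x_k-x_k|\le8\tau$ in $\bO(N^{7/8}\log^3N)$ operations, independently of
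$\ul c$.

Finally we evaluate the Taylor polynomial of $\sum_nc_nT_n$ at the $\wt x_k$ by
(A4). As $|T_n'|\le N^2$ on $[-1,1]$, the total error is at most
$(1+8N^2)\tau\|\ul c\|_1$.
\end{proof}

\subsection{The cost of the NDCT}\label{sec:total}

We now remove the restrictions on $N$ and $s$.

\begin{theorem}\label{thm:ndct}
For all $N\ge2$ and $0<\eps\le\frac12$ there is a real matrix $\wt{\mathbf T}$,
whose entries differ from those of $\mathbf T$ by at most $\eps$, such that
$\wt{\mathbf T}$ and $\wt{\mathbf T}^T$ can be applied to a real vector in the
number of operations~\eqref{eq:cost}, precomputation included.
\end{theorem}

\begin{proof}
We first show that, for every integer $s\ge1$, the error can be made at most
$CN^{-s}\|\ul c\|_1$ in $\bO((1+s/\sqrt N)\M(N))$ operations, where $C$ is an
absolute constant. There are three cases.

If $N\ge N_0$ and $s\le N^{3/5}$, combine Lemmas~\ref{lem:interior}
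and~\ref{lem:ends} and take real parts.

If $N\ge N_0$ and $s>N^{3/5}$, apply Lemma~\ref{lem:newton} with $\tau=N^{-s-10}$
to all $N$ nodes, evaluating $P_N$ and $P_N'$ exactly by (A3) and (A4). Then
evaluate $\sum_nc_nT_n$ at the computed nodes in the same way. The error is at most
$8N^2\tau\|\ul c\|_1$. The cost is $\bO(\M(N)\log^2s)$, and
$\log^2s=\bO(s^{1/6})=\bO(s/\sqrt N)$ because $\sqrt N<s^{5/6}$.

If $N<N_0$, then $\bO(s)$ exact bisection steps locate each node to within
$N^{-s-2}$, and we sum directly. The cost is $\bO(s)$.

Now take the least $s\ge1$ with $CN^{-s}\le\eps$. Then
$s=\bO(1+\log(1/\eps)/\log N)$, which gives~\eqref{eq:cost}. In each case the
algorithm returns $\operatorname{Re}(\mathbf Z\ul c)$, where $\mathbf Z$ is a
product of linear stages that does not depend on $\ul c$. Set
$\wt{\mathbf T}=\operatorname{Re}\mathbf Z$. Taking $\ul c$ to be a coordinate
vector gives the entrywise bound. For real $\ul f$ we have
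$\wt{\mathbf T}^T\ul f=\operatorname{Re}(\mathbf Z^T\ul f)$, which is computed by
applying the transposed stages in reverse order.
\end{proof}

\begin{remark}\label{rem:stability}
The parameter $\Lambda$ of Lemma~\ref{lem:shear} is very large, and the method
relies on exact cancellation among quantities of size $\Lambda^j$. The algorithms
(A2)--(A4) also pass through badly conditioned bases. This is why all our bounds
are stated for exact arithmetic.
\end{remark}

\section{The forward transform}\label{sec:dlt}

Let $\mathbf L$ be the $N\times N$ matrix whose $n$th column holds the Chebyshev
coefficients of $P_n$. As in \citet{HT}, we use the factorization
$\mathbf P=\mathbf T\mathbf L$. By (A3), both $\mathbf L$ and $\mathbf L^T$ can be
applied exactly in $\bO(\M(N))$ operations, so the conversion contributes neither
error nor any dependence on $\eps$.

\begin{corollary}\label{cor:dlt}
The entries of $\wt{\mathbf P}=\wt{\mathbf T}\mathbf L$ differ from those of
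$\mathbf P$ by at most $\eps$. Both $\wt{\mathbf P}$ and $\wt{\mathbf P}^T$ can be
applied to a real vector in the number of operations~\eqref{eq:cost}.
\end{corollary}

\begin{proof}
By~\eqref{eq:positive}, the columns of $\mathbf L$ are nonnegative and sum to $1$.
Each entry of $\wt{\mathbf P}-\mathbf P=(\wt{\mathbf T}-\mathbf T)\mathbf L$ is
therefore a convex combination of entries of $\wt{\mathbf T}-\mathbf T$. The cost
follows from Theorem~\ref{thm:ndct} and (A3).
\end{proof}

Taking $\ul{\wt f}=\wt{\mathbf P}\ul c$ proves Theorem~\ref{thm:main}(a).

\section{The inverse transform}\label{sec:idlt}

In matrix form, \eqref{eq:idlt} reads
$\ul c=D_{\ul\sigma}\mathbf P^TD_{\ul w}\ul f$, where $\sigma_n=n+\frac12$.
Corollary~\ref{cor:dlt} takes care of $\mathbf P^T$, so only the weights are
missing. We obtain them from two forward transforms.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
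Construct $\wt{\mathbf P}$ with tolerance $\eps'=\eps/(100N^5)$. This changes
\eqref{eq:cost} by at most a constant factor. Apply $\wt{\mathbf P}$ to the
Legendre coefficients of $P_1(x)=x$ and of $P_N'$, whose $1$-norms are $1$ and at
most $N^2$. We obtain numbers $\wt x_k$ and $\wt d_k$ with
\[
 |\wt x_k-x_k|\le\eps',\qquad|\wt d_k-P_N'(x_k)|\le N^2\eps'\le1 .
\]
Let $v_k=(1-x_k^2)P_N'(x_k)^2$ and $\wt v_k=(1-\wt x_k^2)\wt d_k^{\,2}$. Since
$|P_N'(x_k)|\le N^2$ and $N\ge2$,
\[
 |\wt v_k-v_k|\le3\eps'(N^2+1)^2+N^2\eps'(2N^2+1)\le7N^4\eps'\le\tfrac12 .
\]
By~\eqref{eq:weights}, $v_k=2/w_k\ge1$. Hence $\wt w_k=2/\wt v_k$ satisfies
$|\wt w_k-w_k|\le28N^4\eps'\le\eps$, which proves (c).

For (b), return $\ul{\wt c}=D_{\ul\sigma}\wt{\mathbf P}^TD_{\ul{\wt w}}\ul f$. Using
$|P_n(x_k)|\le1$ and $w_k\le2$, we find that the entries of this matrix differ from
those of $D_{\ul\sigma}\mathbf P^TD_{\ul w}$ by at most
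\[
 N\bigl(28N^4\eps'(1+\eps')+2\eps'\bigr)\le58N^5\eps'\le\eps .
\]
The work consists of two products with $\wt{\mathbf P}$, one with
$\wt{\mathbf P}^T$, and $\bO(N)$ further operations.
\end{proof}

\section*{Conclusion}

In exact arithmetic, the DLT, the IDLT and the Gauss--Legendre rule can all be
computed in $\bO(\M(N))$ operations for every tolerance down to $N^{-\sqrt N}$, and
in $\bO(N\log N+\sqrt N\log(1/\eps))$ operations in general. The threshold comes
from Proposition~\ref{prop:batch}, which is most efficient when the number of
blocks, about $N/s$, is at least their length, about $s$. We do not know whether
$\bO(N\log N)$ operations suffice for exponentially small tolerances, or whether a
numerically stable algorithm can attain the same bounds.

\end{document}
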